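# Near-linear-size approximation of the worst-case expected violation, for independence of fixed order and MADs bounded away from zero

Claude

*Autonomous unpublished manuscript*

## Abstract

Roos and den Hertog (2020) make robust linear optimization less conservative by bounding the worst-case expected constraint violation, given the support, mean and mean absolute deviation (MAD) of each parameter. Their linear formulation for left-hand side uncertainty makes no use of independence. If any $k$ parameters are known to be independent, it can overestimate the violation of a constraint with $n$ coefficients by a factor of order $n^{\lfloor k/2\rfloor}$. We reduce this factor to $1+\eta$ for every fixed $k\ge2$ and $\eta>0$, for mean-zero perturbations in $[-1,1]$ whose MADs are at least a fixed $d_0>0$. The MADs need not be equal. For $m$ uncertain constraints, the result is a linear optimization problem of size $O(mn\log n)$ that is safe, is never more conservative than theirs, and can be constructed in polynomial time. The hidden constant and the degree of the polynomial depend on $k$, $\eta$ and $d_0$. They are very large and are not made explicit.

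**Keywords:** robust optimization, ambiguity, limited independence, extended formulations

## 1 Introduction

The coefficients of an optimization problem are rarely known exactly, and neither is their joint distribution. Distributionally robust optimization protects a decision against all distributions that agree with the available information. Any information that is discarded for the sake of tractability makes the decision more conservative.

Roos and den Hertog (2020) bound the total expected violation of the constraints in this way. Their main result for left-hand side uncertainty is a safe linear approximation (their Theorem 3). It is exact if the parameters in each constraint have equal MAD and their dependence is unrestricted (their Theorem 4). For unequal MADs and unrestricted dependence, an exact formulation follows from the duality theory of Wiesemann et al. (2014). In both cases, all parameters may move against the decision maker at once.

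Mutual independence rules this out. The worst case is then a product of three-point distributions (Ben-Tal and Hochman, 1972; Postek et al., 2018). Roos and den Hertog also use this product to discuss pairwise independence. If that term is taken literally, however, the product can underestimate the violation by an exponential factor (Example 1). Independence of limited order thus needs its own treatment.

Tight bounds under $k$-wise independence have mainly been studied for unweighted sums of Bernoulli variables. Ramachandra and Natarajan (2023) determine the largest probability of a union of pairwise independent events. They also treat general thresholds for identical marginals, building on Boros and Prékopa (1989). Benjamini et al. (2012), Peled et al. (2011) and Berend et al. (2024) study the probability that identically distributed $k$-wise independent bits all equal one. In our setting the weights are unequal and are themselves decision variables.

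Weighted sums are covered by moment inequalities, see, e.g., Skorski (2022), but these do not give the worst case within a factor arbitrarily close to one. Diakonikolas et al. (2010) compare $k$-wise and mutual independence up to an additive error that vanishes as $k$ grows. This says little when $k$ is small or violations are rare.

In this paper, we fix an order $k\ge2$, an accuracy $\eta>0$ and a lower bound $d_0>0$ on the MADs. We obtain a linear formulation with the following properties:

- It is safe, and never more conservative than that of Roos and den Hertog.
- It overestimates the worst-case expected violation by at most a factor $1+\eta$ at every decision, however small the violation is.
- It has size $O(n\log n)$ per uncertain constraint, which is optimal in $n$ up to the logarithm.

We are not aware of an earlier polynomial-size formulation with this accuracy for any fixed $k\ge2$. The proof rests on two results that may be useful elsewhere. Both concern the largest probability of an event with a given conditional mean, again for fixed $k$ and $d_0$:

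- This probability is stable under small changes of the conditional mean, uniformly in the dimension.
- Entries of the conditional mean that are sufficiently small, relative to the number of other entries and to their own joint norm, matter almost only through that norm.

Section 2 states the main theorem and represents the violation through scenarios. Section 3 presents the two results above. Section 4 constructs the formulation, and Section 5 concludes.

## 2 Proposed Approach

### 2.1 Problem Definition

Let the coefficients be $a_{ij}=\bar a_{ij}(1+\epsilon\zeta_{ij})$. The ambiguity set $\mathcal P_k$ contains all distributions such that

$$\zeta_{ij}\in[-1,1],\qquad \mathbb E_{\mathbb P}\,\zeta_{ij}=0,\qquad \mathbb E_{\mathbb P}|\zeta_{ij}|=d_{ij},$$

and any $k$ or fewer of the $\zeta_{ij}$ are mutually independent. Write $t_+=\max\{0,t\}$, and let $\circ$ denote the entrywise product. We consider

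$$\begin{aligned}\min_x\quad&c^\top x\\ \text{s.t.}\quad&\sum_{i=1}^m\mathbb E_{\mathbb P}\big(b_i-\bar a_i^\top x-\epsilon(\bar a_i\circ x)^\top\zeta_i\big)_+\le\alpha\qquad\forall\,\mathbb P\in\mathcal P_k,\\&\bar Ax\ge b.\end{aligned}\tag{P1}$$

For a single row $\zeta$ with MADs $d_1,\dots,d_n$, define

$$V_k(a,s)=\sup_{\mathbb P\in\mathcal P_k}\mathbb E_{\mathbb P}(a^\top\zeta-s)_+.$$

Distributions for different rows can be combined independently. Hence the worst case in (P1) is the sum of the row values $V_k(-\epsilon\,\bar a_i\circ x,\ \bar a_i^\top x-b_i)$. Roos and den Hertog (2020, Theorem 3 and equation (10)) show that $V_1$, and therefore $V_k$, is at most

$$V_{\rm RH}(a,s)=\tfrac12\bar d\,\max\{0,\,-2s,\,\|a\|_1-s\}+(1-\bar d)(-s)_+,\qquad \bar d=\max_jd_j.$$

**Theorem 1.** *Fix an integer $k\ge2$ and $d_0,\eta\in(0,1]$. There is a constant $K=K(k,d_0,\eta)$ with the following property. For every $n$ and $d\in[d_0,1]^n$ there is a function $\hat V$ such that*

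$$V_k(a,s)\le\hat V(a,s)\le\min\{(1+\eta)V_k(a,s),\ V_{\rm RH}(a,s)\}\qquad\forall\,(a,s)\in\mathbb R^n\times\mathbb R.$$

*Its epigraph is the projection of a polyhedron with at most $Kn\log(2n)$ variables and constraints. This polyhedron can be constructed with at most $Kn^K$ arithmetic operations and square roots.*

Substituting $\hat V$ in each row turns (P1) into a linear optimization problem. Its solutions are feasible for (P1). Conversely, it admits every $x$ that is feasible for (P1) with budget $\alpha/(1+\eta)$. The optimal values $f_k$ of (P1) and $\hat f$ of the linear problem thus satisfy

$$f_k(\alpha)\le\hat f(\alpha)\le f_k\big(\alpha/(1+\eta)\big).$$

Since $s$ may be negative, this remains true without the nominal constraints.

The size cannot be reduced below order $n$. Indeed, $\hat V$ must vanish exactly on the pointed, $(n+1)$-dimensional cone $\{\|a\|_1\le s\}$, and any lifted description of this cone needs at least $n+1$ inequalities.

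### 2.2 A Scenario Representation

From now on $k\ge2$, $r=\lfloor k/2\rfloor$, and all MADs lie in $[d_0,1]$. Unless stated otherwise, $C$ denotes a positive constant that depends only on $k$ and $d_0$ and may change between occurrences. All $o(1)$ terms are uniform in the dimension, the MADs and the vectors involved. We use the norm

$$\|\mu\|=\Big(\sum_j\mu_j^2/d_j\Big)^{1/2},$$

which lies between $\|\mu\|_2$ and $\|\mu\|_2/\sqrt{d_0}$. By *norm equivalence* we mean that all norms on univariate polynomials of degree at most $k$ are equivalent.

Let $Q_j$ put mass $d_j/2$ on each of $\pm1$ and mass $1-d_j$ on $0$. Let $Q$ be the product of the $Q_j$, with support $\Omega$ and expectation $\mathbb E$. A function on $\Omega$ has *degree at most $k$* if it is a sum of functions of at most $k$ coordinates each. Let $\mathcal F$ be the polytope of all such functions $F$ with $F\ge0$ and $\mathbb EF=1$. For a nonnegative measure $\nu$ on $\Omega$ and a scenario $\mu\in[-1,1]^n$, define

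$$\Gamma(\nu)=\max_{F\in\mathcal F}\int F\,d\nu,\qquad g(\mu)=\min\{\Gamma(\nu):\nu\text{ is a probability measure with mean }\mu\}.$$

Taking $F=1$ shows that $g\ge1$. The definition of $\Gamma$ applies to any finite product space, and we will often use the following observation.

**(R)** Suppose that the coordinates are transformed by independent randomizations that carry each $Q_j$ to some $Q_j'$. Then the value of $\Gamma$ for the image of $\nu$, computed for the product of the $Q'_j$, is at most $\Gamma(\nu)$.

This holds because taking the conditional expectation of a function on the new space preserves its nonnegativity and its mean, and does not raise its degree. The same argument covers deleting a coordinate and appending an independent coordinate with law $Q_j$.

The next lemma combines the three-point reduction of Ben-Tal and Hochman (1972) with the standard duality between $k$-wise independence and polynomials, see, e.g., Benjamini et al. (2012).

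**Lemma 1.** *We have*

$$V_k(a,s)=\max_{\mu\in[-1,1]^n}\frac{(a^\top\mu-s)_+}{g(\mu)},\tag{1}$$

$$g(\mu)=\max\{\ell(\mu):\ell\text{ is affine and }\ell\le F\text{ on }\Omega\text{ for some }F\in\mathcal F\}.\tag{2}$$

*The function $g$ is convex and nondecreasing in each $|\mu_j|$. It is unchanged by sign changes, by permuting coordinates with equal MAD, and by appending a coordinate with $\mu_j=0$.*

*Proof.* Independently for each $j$, replace $\zeta_j$ by its sign with probability $|\zeta_j|$ and by zero otherwise. This preserves $k$-wise independence and gives marginals $Q_j$. By Jensen's inequality it does not decrease the expected violation. It thus suffices to consider distributions $\mathbb P$ on $\Omega$ that agree with $Q$ on all functions of degree at most $k$.

By Farkas' lemma, a nonnegative measure $\nu$ is dominated by such a $\mathbb P$ if and only if $\Gamma(\nu)\le1$. Moreover,

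$$\mathbb E_{\mathbb P}(a^\top\zeta-s)_+=\max_{0\le\nu\le\mathbb P}\int(a^\top\zeta-s)\,d\nu.$$

Normalizing $\nu$ gives (1). For (2), exchange the minimum and maximum in the definition of $g$ and dualize the minimization over $\nu$.

Convexity of $g$ follows from that of $\Gamma$, and the invariances follow from symmetry and (R). A convex function that is even in $\mu_j$ is nondecreasing in $|\mu_j|$. ∎

We call $g(\mu)$ the *allowance* of $\mu$. For $w\ge0$, the constraint $V_k(a,s)\le w$ permits a violation of $wg(\mu)$ in scenario $\mu$. This resembles the comprehensive robust counterpart of Ben-Tal et al. (2006), except that the ambiguity set dictates the allowance. The reciprocal $1/g(\mu)$ is the largest probability of an event on which $\zeta$ has conditional mean $\mu$.

## 3 Bounds for the Allowance

### 3.1 Order of Magnitude

We start with an estimate based on products with imaginary arguments, a device of Salem and Zygmund (1947).

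**Lemma 2.** *Let $F\ge0$ have degree at most $k$, and let $h_j$ be a function of $\zeta_j$ with $\mathbb Eh_j=0$. Put $M=(\sum_j\|h_j\|_\infty^2)^{1/2}$ and $H=\max\{1,\max_j\|h_j\|_\infty\}$. Then*

$$\varphi(t)=\mathbb E\Big[F\prod_j(1+th_j)\Big]$$

*is a polynomial $\sum_{i\le k}\varphi_it^i$, and*

$$|\varphi_i|\le CM^i\,\mathbb EF,\qquad|\varphi(1)|\le CH^k(1+M)^{2r}\,\mathbb EF.$$

*Proof.* We may assume $M>0$. A product of more than $k$ distinct $h_j$ is orthogonal to $F$, which bounds the degree. For real $t$ we have $|1+\mathrm ith_j|\le\exp(t^2h_j^2/2)$. Hence $|\varphi(\mathrm it/M)|\le\sqrt e\,\mathbb EF$ on $[-1,1]$, and norm equivalence bounds the coefficients.

For real $|t|\le1/H$, both $\varphi(t)$ and $\varphi(-t)$ are nonnegative. Their sum is even, so it has degree at most $2r$. Thus

$$0\le\varphi(t)\le\varphi(t)+\varphi(-t)\le C(1+M)^{2r}\,\mathbb EF.$$

Norm equivalence for $t\mapsto\varphi(t/H)$ now gives the bound on $\varphi(1)$. ∎

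**Lemma 3.** *For all $\mu\in[-1,1]^n$,*

$$C^{-1}(1+\|\mu\|)^{2r}\le g(\mu)\le C(1+\|\mu\|)^{2r}.$$

*Proof.* Assume $\mu\ge0$ and put $h_j=\mu_j(2\cdot\mathbf 1\{\zeta_j=1\}/d_j-1)$. The density $\prod_j(1+h_j)$ defines a distribution with mean $\mu$, and $\|h_j\|_\infty\le2\mu_j/d_0$. Lemma 2 gives the upper bound.

For $\mu\ne0$, take $F$ proportional to $(\mu^\top\zeta)^{2r}$. Khintchine's inequality gives $\mathbb E(\mu^\top\zeta)^{2r}\le C\|\mu\|_2^{2r}$. Jensen's inequality gives $\int(\mu^\top\zeta)^{2r}d\nu\ge\|\mu\|_2^{4r}$ for every probability measure $\nu$ with mean $\mu$. Together with $g\ge1$, this proves the lower bound. ∎

**Example 1.** Let all MADs equal $d$, and take $a=\mathbf 1$ and $s=n-1$. On $\Omega$, only $\zeta=\mathbf 1$ causes a violation. Hence $V_k(a,s)=1/g(\mathbf 1)=\Theta(n^{-r})$, in agreement with Peled et al. (2011). In contrast, $V_{\rm RH}(a,s)=d/2$, while the product distribution gives $(d/2)^n$.

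### 3.2 Small Perturbations

To describe $g$ by few linear pieces, we must be able to round scenarios.

**Theorem 2.** *Fix $k\ge2$ and $d_0>0$. Let $R\ge1$, and let $\mu,\mu'\in[-1,1]^n$ satisfy*

$$\|\mu\|\le R,\qquad\|\mu'-\mu\|\le\delta R,\qquad\|\mu'-\mu\|_\infty\le\delta.$$

*Then $g(\mu')\le g(\mu)+o(1)R^{2r}$ as $\delta\to0$, uniformly in $n$ and $R$.*

Away from the boundary of the box, this follows from convexity and Lemma 3. The difficulty is that arbitrarily many entries may lie close to $\pm1$. We move all of them to the boundary by polynomial extrapolation. The proof is in Appendix A.

**Corollary 1.** *As $\delta\to0$, the following hold.*

*(i) If $\mu\in[-1,1]^n$ and $\mu'_j=t_j\mu_j$ with $t_j\in[1-\delta,1]$, then $g(\mu)\le(1+o(1))g(\mu')$.*

*(ii) Raising each MAD by at most $\delta$, to a value at most one, multiplies $V_k$ by a factor between $1$ and $1+o(1)$.*

*Proof.* For (i), apply Theorem 2 with the two vectors exchanged and $R=1+\|\mu\|$, and use Lemma 3.

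For (ii), let $g'$ be the allowance for the raised MADs $d'$. Spreading some of the mass at zero evenly over $\pm1$ preserves means, so $g'\le g$ by (R). In the other direction, replace $\zeta_j$ by zero with probability $1-t_j$, where $t_j=d_j/d'_j\ge1-\delta/d_0$. Then (R) gives $g(t\circ\mu)\le g'(\mu)$. Now use (i) and (1). ∎

### 3.3 Replacing Small Deviations

The next result lets us summarize the small entries of a scenario by one number.

**Theorem 3.** *For all $\theta,q\in(0,1)$ there is $\kappa_0=\kappa_0(k,d_0,\theta,q)\in(0,1)$ with the following property. Let $v\in[-1,1]^B$, where every atom of each $Q_j$, $j\in B$, has probability at least $q$. Let $y$ and $\tilde y$ be vectors on further index sets, of any sizes and with any MADs in $[d_0,1]$. If*

$$\|y\|=\|\tilde y\|=\rho>0,\qquad\|y\|_\infty,\ \|\tilde y\|_\infty\le\frac{\kappa_0\,\rho}{1+\sqrt{|B|}+\rho},$$

*then $g(v,\tilde y)\le(1+\theta)g(v,y)$.*

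This is an invariance statement in the spirit of Mossel et al. (2010), with a relative error for worst-case probabilities. The proof converts an optimal certificate in (2) into a polynomial that depends on the small coordinates through one real variable. It then substitutes the other set of small coordinates for that variable. The details are in Appendix B.

## 4 The Linear Formulation

We cover the box by a small number of uncertainty sets and assign one allowance to each. Separating large from small entries is common in the study of threshold functions, see, e.g., Diakonikolas et al. (2010). Sums of largest entries on a geometric grid are used for symmetric norms by Chakrabarty and Swamy (2019).

### 4.1 The Uncertainty Sets

Let $\delta>0$ be small, with $1/\delta$ an integer. In this section $o(1)$ refers to $\delta\to0$. By Corollary 1(ii), we may round all MADs up to multiples of $\delta$. The coordinates then fall into at most $1/\delta$ *classes* of equal MAD, and each atom of each $Q_j$ has probability at least $\delta/2$.

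Take $\kappa_0$ from Theorem 3 with $\theta=\delta$ and $q=\delta/2$. Choose $\kappa>0$ such that $1/\kappa$ is an integer and $\kappa\le\min\{\delta\kappa_0/3,\ \delta\sqrt{d_0}\}$. Put $\tau_l=\delta\kappa^l$, and let

$$\mathcal N=\{0\}\cup\{\lceil(1+\delta)^i\rceil:i=0,1,\dots\}.$$

Rounding a positive integer down to $\mathcal N$ loses at most a factor $1+\delta$.

A *pattern* $\pi=(R,l,\rho,v)$ consists of:

- a power of two $R$ with $1\le R\le2(1+\sqrt{n/d_0})$;
- a level $l\in\{0,\dots,\delta^{-2}-1\}$;
- a radius $\rho\in\{\delta R\sqrt i:i=1,\dots,\delta^{-2}\}$;
- a vector $v\in[0,1]^n$ with $\|v\|\le2R$ and at most $R^2/\tau_l^2$ nonzero entries.

We require that the entries of $v$ are multiples of $\delta\tau_l$ and are nonincreasing within each class. We also require, for each class $I$, that

$$N_{I,i}:=|\{j\in I:v_j\ge i\delta\tau_l\}|\in\mathcal N,\qquad i=1,\dots,1/(\delta\tau_l).$$

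For fixed $\delta$ and $\kappa$, the number of patterns is at most polylogarithmic in $n$.

Let $\Pi(v)$ be the convex hull of all vectors obtained from $v$ by sign changes and permutations within classes. Let $T_{I,N}(a)$ be the sum of the $N$ largest values $|a_j|$, $j\in I$. Then

$$\max_{\mu\in\Pi(v)}a^\top\mu=\delta\tau_l\sum_{I,i}T_{I,N_{I,i}}(a).\tag{3}$$

Ben-Tal and Nemirovski (2001) construct a polytope that lies between the Euclidean balls of radii $1$ and $1+\delta$ and is the projection of a system with $O(n\log(2/\delta))$ variables and inequalities. Rescaling the coordinates gives such a polytope $E$ for the norm $\|\cdot\|$. Define

$$Y(\tau,\rho)=[-\tau,\tau]^n\cap\rho E,\qquad U_\pi=(1+\delta)\Pi(v)+Y(\tau_{l+1},\rho)+Y(\delta,\delta R).$$

The three summands will hold the large, small and intermediate entries of a scenario, respectively.

Finally, let $y^\pi$ consist of $\rho^2/\tau_{l+1}^2$ new coordinates, each with MAD one and entry $\tau_{l+1}$. This number of coordinates is an integer. Put $g_\pi=g(v,y^\pi)$.

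**Lemma 4.** *There is a number $\chi=o(1)$, depending only on $k$, $d_0$ and $\delta$, such that:*

*(a) every $\mu\in[-1,1]^n$ lies in some $U_\pi$ with $R\le2(1+\|\mu\|)$ and $g_\pi\le g(\mu)+\chi R^{2r}$;*

*(b) for every $\pi$ and $\mu\in U_\pi$, the vector $\mu/(1+3\delta)$ lies in $[-1,1]^n$ and has allowance at most $g_\pi+\chi R^{2r}$.*

*Proof.* Let $B$ be the support of $v$. Since $1+\sqrt{|B|}+\rho\le3R/\tau_l$ and $\rho\ge\delta R$, entries of size at most $\tau_{l+1}$ satisfy the condition of Theorem 3. We apply that theorem in both directions and use Lemma 3. This gives

$$|g(v,y)-g_\pi|\le C\delta R^{2r}\tag{4}$$

for every $y$ on coordinates outside $B$ with $\|y\|=\rho$ and $\|y\|_\infty\le\tau_{l+1}$. Here zero coordinates are added or omitted freely, by Lemma 1. A vector of smaller norm can be *padded* to norm $\rho$ by appending coordinates with MAD one and entries at most $\tau_{l+1}$.

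(a) We use only that $E$ contains the unit ball. By symmetry we may therefore assume that $\mu$ is nonnegative and sorted within classes. Let $R$ be the least power of two that is at least $1+\|\mu\|$.

The $\delta^{-2}$ intervals $(\tau_{l+1},\tau_l]$ are disjoint. For some $l$, the entries of $\mu$ in that interval thus form a vector of norm at most $\delta R$, which lies in $Y(\delta,\delta R)$. Let $\mu^-$ consist of the entries that are at most $\tau_{l+1}$, and let $\mu^+$ consist of those above $\tau_l$. Take the least admissible $\rho\ge\|\mu^-\|$, so that $\mu^-\in Y(\tau_{l+1},\rho)$.

The vector $\mu^+$ has at most $R^2/\tau_l^2$ nonzero entries. Round them up to multiples of $\delta\tau_l$ to obtain $\bar v\in[0,1]^n$, with $\mu^+\le\bar v\le(1+\delta)\mu^+$. Round the counts $N_{I,i}$ of $\bar v$ down to $\mathcal N$ to obtain $v\le\bar v$. Then $(R,l,\rho,v)$ is a pattern. As $T_{I,N}/N$ is nonincreasing in $N$, equation (3) gives

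$$\mu^+\in\Pi(\bar v)\subseteq(1+\delta)\Pi(v).$$

Hence $\mu\in U_\pi$.

Pad $\mu^-$ to a vector $y$ of norm $\rho$. The padding has norm at most $\delta R$. Thus $(\bar v,y)$ differs from $\mu$, extended by zeros, by at most $\delta$ in each entry and $3\delta R$ in norm. By (4), monotonicity and Theorem 2,

$$g_\pi\le g(\bar v,y)+C\delta R^{2r}\le g(\mu)+o(1)R^{2r}.$$

(b) Write $\mu=(1+\delta)x+y+z$ according to the definition of $U_\pi$. Then $\|\mu\|_\infty\le1+3\delta$. By convexity we may assume that $x$ is obtained from $v$ by sign changes and permutations within classes.

Let $y'$ equal $y/(1+\delta)$ outside the support of $x$, and zero on it. Then $\|y'\|\le\rho$ and

$$\|y-y'\|\le\delta R+\kappa R/\sqrt{d_0}\le2\delta R.$$

Padding $y'$ and using monotonicity and (4) gives $g(x+y')\le g_\pi+C\delta R^{2r}$. Moreover, $\|x+y'\|\le3R$, and $\mu/(1+3\delta)$ differs from $x+y'$ by at most $C\delta$ in each entry and $C\delta R$ in norm. Theorem 2 completes the proof. ∎

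### 4.2 Proof of Theorem 1

Let $\sigma_\pi$ be the support function of $U_\pi$, and put $\gamma_\pi=g_\pi+\chi R^{2r}$. Define $W(a,s)$ as the optimal value of

$$\begin{aligned}\min_{w\ge0,\ a'\in\mathbb R^n}\quad&w\\ \text{s.t.}\quad&\sigma_\pi(a')+\|a-a'\|_1-s\le\gamma_\pi w\qquad\text{for all patterns }\pi.\end{aligned}\tag{P2}$$

*Lower bound on $W$.* Let $(w,a')$ be feasible and let $\mu\in[-1,1]^n$. For the pattern of Lemma 4(a), Lemma 3 gives $\gamma_\pi\le(1+o(1))g(\mu)$. Hence

$$a^\top\mu-s\le\sigma_\pi(a')+\|a-a'\|_1-s\le(1+o(1))g(\mu)w.$$

By (1), $V_k\le(1+o(1))W$.

*Upper bound on $W$.* For fixed $a'$, the least feasible $w$ is the maximum of $a'^\top z+(a-a')^\top z'-sp$ over the polytope

$$\lambda\ge0,\quad\sum_\pi\lambda_\pi\gamma_\pi\le1,\quad p=\sum_\pi\lambda_\pi,\quad z\in\sum_\pi\lambda_\pi U_\pi,\quad\|z'\|_\infty\le p.$$

We exchange this maximum with the minimum over $a'$, which forces $z=z'$. If $W(a,s)>0$, it follows that $W(a,s)=p(a^\top\mu-s)$ for some feasible $\lambda$ with $p>0$ and some

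$$\mu\in[-1,1]^n\cap\sum_\pi(\lambda_\pi/p)U_\pi.$$

Convexity and Lemma 4(b) give $g(\mu/(1+3\delta))\le1/p$. Corollary 1(i) then gives $g(\mu)\le(1+o(1))/p$. By (1), $W\le(1+o(1))V_k$.

*Definition of $\hat V$.* Fix $\delta$ so small that both factors, including the rounding of the MADs, are at most $1+\eta/3$. Then $V_k\le(1+\eta/3)W\le(1+\eta)V_k$ for the original MADs. Put

$$\hat V(a,s)=\min_{a'',s''}\big\{(1+\eta/3)W(a-a'',s-s'')+V_{\rm RH}(a'',s'')\big\}.$$

Subadditivity of $V_k$ gives $\hat V\ge V_k$. The choices $(a'',s'')=(0,0)$ and $(a'',s'')=(a,s)$ give the two upper bounds.

*Size.* For each class $I$ and each $N\in\mathcal N$ with $1\le N\le|I|$, introduce one epigraph variable for

$$T_{I,N}(a')=\min_t\Big\{Nt+\sum_{j\in I}(|a'_j|-t)_+\Big\}.$$

Together these need $O(n\log(2n))$ variables and constraints. There are $O(\log(2n))$ distinct sets $Y$. By linear duality, the epigraph of each of their support functions needs $O(n)$ variables and constraints.

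All patterns share these epigraph variables. By (3), each pattern therefore adds just one inequality. The term $\|a-a'\|_1$ and the function $V_{\rm RH}$ add $O(n)$ more.

*Construction time.* It remains to compute the numbers $g_\pi$. By the proof of Lemma 1, $g(\mu)$ is the least total mass of $\nu+\nu'$ subject to three linear conditions: $\nu$ is a probability measure with mean $\mu$, the measure $\nu'$ is nonnegative, and $\nu+\nu'$ is proportional to $Q$ on every set of at most $k$ coordinates.

The vector $(v,y^\pi)$ has $O(n)$ coordinates. They form a bounded number of groups with equal MAD and equal entry. By averaging, both measures may be taken invariant under permutations within groups. They are then determined by the masses they give to the polynomially many vectors that count the values $-1,0,1$ in each group.

Up to symmetry there are boundedly many equality constraints. Their coefficients are empirical means and products of hypergeometric probabilities. Thus $g_\pi$ is the value of a rational linear optimization problem of polynomial size. ∎

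## 5 Conclusion

For independence of any fixed order, and MADs bounded away from zero, the worst-case expected violation has a safe linear approximation of size $O(n\log n)$ with any fixed relative accuracy. In terms of $n$, this removes a polynomial factor of conservatism from the bound of Roos and den Hertog at the cost of a logarithmic factor in size.

The result is theoretical. The parameters $\delta$ and $\kappa$ come from limiting arguments, and the number of patterns is far too large for practical use. It would be valuable to find a formulation with moderate constants. Our proof also leaves open whether the lower bound on the MADs can be removed and whether $k$ can grow with $n$.

## A Proof of Theorem 2

*Proof.* Taking absolute values, we may assume $\mu,\mu'\ge0$. Let $\delta\le1/4$ and $S=\{j:\mu_j>1-\sqrt\delta\}$, so that $|S|\le4R^2$. For a vector $x$, let $x^S$ be the vector obtained by setting the entries in $S$ to one.

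For $x=\mu+(\mu'-\mu)/\sqrt\delta$, the vector $x^S$ lies in the box and has norm at most $CR$. Moreover, $(\mu')^S=(1-\sqrt\delta)\mu^S+\sqrt\delta\,x^S$. By monotonicity, convexity and Lemma 3,

$$g(\mu')\le g((\mu')^S)\le g(\mu^S)+C\sqrt\delta\,R^{2r}.$$

It therefore suffices to show, for each fixed $\kappa\in(0,1/4)$, that

$$g(\mu^S)\le g(\mu)+(C\kappa+o(1))R^{2r}\qquad\text{as }\delta\to0.\tag{5}$$

*Step 1: passing to groups of identical bits.* Let $\nu$ attain $g(\mu)$. For $j\in S$, round $d_j/2$ up to the nearest number $q_j$ of the form $(1+\kappa)^{-i}/2$, $i=0,1,\dots$. This divides $S$ into at most $L=L(\kappa,d_0)$ groups with equal $q_j$.

For $j\in S$, replace $\zeta_j$ by a bit $X_j$. The bit is one if $\zeta_j=1$, and otherwise it is one with probability $(q_j-d_j/2)/(1-d_j/2)$. Under $Q$ it is Bernoulli with parameter $q_j$. By (R), the image $\nu_1$ of $\nu$ satisfies $\Gamma(\nu_1)\le g(\mu)$.

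We have $\nu_1(X_j=0)\le1-\mu_j<\sqrt\delta$. Let $G$ be the event that the fraction of zeros is at most $\delta^{1/4}$ in every group. Markov's inequality gives

$$\lambda:=\nu_1(G^c)\le L\delta^{1/4}.$$

*Step 2: setting the bits to one.* Fix a group of $N$ bits with parameter $q$, and let $F\in\mathcal F$ on the new space. Let $\bar F$ be the average of $F$ over all permutations of the group. With the other coordinates fixed, $\bar F$ is a polynomial $p$ of degree at most $k$ in the fraction of zeros. This is the symmetrization of Minsky and Papert (1969). The polynomial is nonnegative on $\{0,1/N,\dots,1\}$. Put $\|p\|_\infty=\max_{[0,1]}|p|$. By norm equivalence, $|p'|\le C\|p\|_\infty$ on $[0,1]$.

Draw $t$ uniformly from $[0,1]$. Then resample each bit of the group from its Bernoulli law, independently with probability $t$. Let $\tilde F$ be the expected value of $\bar F$ after this operation. Both $\bar F$ and $\tilde F$ belong to $\mathcal F$.

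Consider a point whose fraction of zeros $z$ satisfies $0<z\le\delta^{1/4}$. Then $N\ge\delta^{-1/4}$. Given $t$, the new fraction $Z$ has mean $(1-t)z+t(1-q)$ and variance at most $1/N$. Its expected distance from $t(1-q)$ is thus at most $2\delta^{1/8}$. Since $p(Z)\ge0$ and $1-q\ge1/2$, for small $\delta$ we obtain

$$\tilde F\ge\int_0^{1/2}|p(t)|\,dt-C\delta^{1/8}\|p\|_\infty\ge\|p\|_\infty/C.$$

Consequently,

$$p(0)\le p(z)+Cz\|p\|_\infty\le\bar F+C\delta^{1/4}\tilde F.$$

The outer inequality also holds if $z=0$. Its left-hand side is the value of $F$ after all bits of the group are set to one. For a measure supported on $G$, this operation therefore multiplies $\Gamma$ by at most $1+C\delta^{1/4}$, and the support stays in $G$.

Apply this to each group in turn, starting from $\nu_1$ conditioned on $G$. Let $\nu_G$ be the conditional law of the coordinates outside $S$, and let $\Delta$ denote the point mass at one. On the space with bits we obtain

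$$\Gamma(\Delta^{\otimes S}\otimes\nu_G)\le\gamma:=\frac{(1+C\delta^{1/4})^L}{1-\lambda}\,g(\mu)=(1+o(1))g(\mu).$$

*Step 3: returning to the original marginals.* Put $\Delta_{j,t}=(1-t)\Delta+tQ_j$. For $t\in[2\kappa,1]$ we have $q_j\Delta_{j,t}\le Q_j$. At the point one this follows from $(1+\kappa)(1-t/2)\le1$, and at the other points it is immediate. Hence there is a randomization that carries the Bernoulli law to $Q_j$ and sends $X_j=1$ to $\Delta_{j,t}$.

For $F\in\mathcal F$ on the original space, let

$$\Phi(t)=\int F\,d\Big(\bigotimes_{j\in S}\Delta_{j,t}\otimes\nu_G\Big).$$

This is a polynomial of degree at most $k$. By (R), $0\le\Phi\le\gamma$ on $[2\kappa,1]\supseteq[1/2,1]$. Norm equivalence gives $|\Phi'|\le C\gamma$ on $[0,1]$, and so $\Phi(0)\le(1+C\kappa)\gamma$. If $y$ denotes the mean of $\nu_G$, extended by zeros on $S$, then

$$g(y^S)\le(1+C\kappa)\gamma.\tag{6}$$

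*Step 4: restoring the mean.* If $\lambda=0$, then $y^S=\mu^S$, and (5) follows from (6) and Lemma 3. Otherwise, define $y'$ like $y$, but conditionally on $G^c$. By (R) and monotonicity of $\Gamma$, both $(1-\lambda)g(y)$ and $\lambda g(y')$ are at most $g(\mu)\le CR^{2r}$. For small $\delta$, Lemma 3 then gives

$$\|y\|\le CR,\qquad\sqrt\lambda\,\|y'\|\le\lambda^{1/(2r)}\|y'\|\le CR.$$

The vector $y''=(1-\sqrt\lambda)y+\sqrt\lambda\,y'$ thus lies in the box and has norm at most $CR$. Outside $S$ we have $\mu=(1-\lambda)y+\lambda y'$, so

$$\mu^S=(1-\sqrt\lambda)y^S+\sqrt\lambda\,(y'')^S.$$

Convexity and Lemma 3 give $g(\mu^S)\le g(y^S)+C\sqrt\lambda\,R^{2r}$. Together with (6), this proves (5). ∎

## B Proof of Theorem 3

For a vector $y$ with $\|y\|=\rho>0$, put

$$u_j=\frac{y_j\zeta_j}{d_j\rho},\qquad Z=\sum_ju_j.$$

Then $\sum_j\mathbb Eu_j^2=1$ and $\sum_j\|u_j\|_\infty^2\le1/d_0$. Let $\mathrm{He}_i$ be the monic Hermite polynomials for the standard normal distribution. For a polynomial $\varphi(z)=\sum_i\varphi_iz^i$, write $\varphi^\sharp(z)=\sum_i\varphi_i\mathrm{He}_i(z)$. This operation leaves affine functions unchanged.

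**Lemma 5.** *Fix $L>0$. Suppose that $\max_j\|u_j\|_\infty\le\kappa$. Let $F\ge0$ have degree at most $k$, and let $\varphi(z)=\mathbb E[F\prod_j(1+zu_j)]$. Then $\varphi^\sharp\ge-o(1)\,\mathbb EF$ on $[-L,L]$ as $\kappa\to0$, uniformly in $F$.*

*Proof.* We may assume $\mathbb EF=1$. Put $h_j=u_j^2-\mathbb Eu_j^2$ and $Y=\sum_jh_j$. Then $|Y|\le1/d_0$ and $\sum_j\|h_j\|_\infty^2\le\kappa^2/d_0$. Since $Y^2=\sum_jh_j^2+2\sum_{i<j}h_ih_j$, the bound on the second coefficient in Lemma 2 gives $\mathbb E[FY^2]\le C\kappa^2$.

For fixed real $t$, expanding the logarithm gives

$$\prod_j(1+\mathrm itu_j)=\exp\big(\mathrm itZ+t^2(1+Y)/2+O(\kappa)\big)$$

uniformly on $\Omega$. It follows that

$$\mathbb E[Fe^{\mathrm itZ}]=e^{-t^2/2}\varphi(\mathrm it)+o(1).\tag{7}$$

Suppose that the lemma fails. Then there is a sequence of instances with $\kappa\to0$ along which $\min_{[-L,L]}\varphi^\sharp$ stays below a negative constant. The coefficients of $\varphi$ are bounded by Lemma 2, so we may assume that $\varphi$ converges to a polynomial $\varphi_*$.

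By (7) and Lévy's continuity theorem, $e^{-t^2/2}\varphi_*(\mathrm it)$ is the characteristic function of a probability measure. It is also the Fourier transform of $\varphi_*^\sharp$ times the standard normal density. Hence $\varphi_*^\sharp\ge0$. This is a contradiction, because $\varphi^\sharp\to\varphi_*^\sharp$ uniformly on $[-L,L]$. ∎

*Proof of Theorem 3.* In this proof, constants may also depend on $q$. Put $D=1+\sqrt{|B|}+\rho$ and $\kappa=\kappa_0/d_0$. We assume $\kappa\le1/4$, and $o(1)$ refers to $\kappa\to0$. Define $u_j$ and $Z$ from $y$ as above, and define $\tilde u_j$ from $\tilde y$. All $|u_j|$ and $|\tilde u_j|$ are at most $\kappa/D$.

Let $F$ and $\ell$ attain $g(v,\tilde y)$ in (2). Write $\omega$ for the coordinates in $B$, and define

$$\varphi(\omega,z)=\mathbb E\Big[F\prod_j(1+z\tilde u_j)\,\Big|\,\omega\Big]=\sum_{i\le k}\varphi_i(\omega)z^i,\qquad\lambda(\omega,z)=\ell(\omega,z\tilde y/\rho).$$

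A term of $F$ contributes to $\varphi_i$ only if it involves at least $i$ coordinates outside $B$. Thus $\varphi_i$ has degree at most $k-i$. The function $\lambda$ is affine, and $\lambda(v,\rho)=g(v,\tilde y)$.

For $|z|\le D/\kappa$, the product $\prod_j(1+z\tilde u_j)$ is the density of a distribution with mean $z\tilde y/\rho$. The point mass at $\omega$ has density $\prod_{j\in B}(1+h_j)$ with $\mathbb Eh_j=0$ and $\|h_j\|_\infty\le1/q$. The inequality $\ell_+\le F$ and Lemma 2 therefore give

$$\lambda(\omega,z)_+\le\varphi(\omega,z)\le C(D+|z|)^{2r}\qquad\text{for }|z|\le D/\kappa.\tag{8}$$

*Step 1: extending the certificate to all real $z$.* Norm equivalence on $[-D,D]$ gives $|\varphi_i(\omega)|\le CD^{2r-i}$. If $k$ is odd, norm equivalence on $[-D/\kappa,D/\kappa]$ also gives $|\varphi_k|\le C\kappa/D$.

Averaging (8) over a distribution of $\omega$ with mean $v$ gives $\lambda(v,\rho\pm D)\le CD^{2r}$. Since $\lambda(v,\rho)\ge0$, the slope of $\lambda$ in $z$ is at most $CD^{2r-1}$ in absolute value.

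We claim that, for a sufficiently large constant $C_1$,

$$\psi(\omega,z):=\sum_{i\le2r}\varphi_i(\omega)z^i+C_1\sqrt\kappa\,z^{2r}\ \ge\ \lambda(\omega,z)_+\qquad\forall z\in\mathbb R.\tag{9}$$

For $|z|\le D/\sqrt\kappa$, this follows from (8), because the term omitted for odd $k$ is at most $C\sqrt\kappa\,z^{2r}$ in absolute value.

For $|z|\ge D/\sqrt\kappa$, the terms with $i<2r$ sum to at most $C\sqrt\kappa\,z^{2r}$ in absolute value. The inequality $\varphi(\omega,D/\sqrt\kappa)\ge0$ then shows that $\varphi_{2r}(\omega)\ge-C\sqrt\kappa$. In the same range, (8) at $z=0$ and the bound on the slope give

$$\lambda(\omega,z)\le CD^{2r}+CD^{2r-1}|z|\le C\sqrt\kappa\,z^{2r}.$$

These three estimates prove (9).

*Step 2: passing to Hermite polynomials.* Let $\psi_i(\omega)$ be the coefficients of $\psi$, and put $\bar\psi(\omega,z)=\int_0^1\psi(\omega,tz)\,dt$. The integrand is a nonnegative polynomial in $t$, so norm equivalence gives

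$$|\psi_i(\omega)z^i|\le C\bar\psi(\omega,z),\qquad i=0,\dots,2r.\tag{10}$$

Fix $\theta'>0$. We claim that, for sufficiently small $\kappa$,

$$\Psi:=\psi^\sharp+\theta'(1+\bar\psi)\ \ge\ \lambda_+\qquad\text{for all }\omega\text{ and }z,\tag{11}$$

where $\sharp$ acts on the variable $z$.

For $|z|\ge L\ge1$ we have $|\mathrm{He}_i(z)-z^i|\le C|z|^i/L^2$. By (10), $|\psi^\sharp-\psi|\le C\bar\psi/L^2$. Fix $L$ with $C/L^2\le\theta'$. Then (9) gives (11) for $|z|\ge L$.

Now let $|z|\le L$. Apply Lemma 5 to the nonnegative functions $F(\omega,\cdot)$ and $F(\omega,\cdot)-\ell(\omega,\cdot)$. This gives

$$\varphi^\sharp(\omega,z)\ge-o(1)\varphi_0(\omega),\qquad\varphi^\sharp(\omega,z)\ge\lambda(\omega,z)-o(1)\big(\varphi_0(\omega)-\lambda(\omega,0)\big).$$

We use the first inequality if $\lambda(\omega,z)\le0$, and the second otherwise. In the second case, for small $\kappa$, inequality (8) and the coefficient bound of Lemma 2 for $F(\omega,\cdot)$ give

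$$-\lambda(\omega,0)=\lambda(\omega,2z)-2\lambda(\omega,z)\le\varphi(\omega,2z)\le CL^k\varphi_0(\omega).$$

In both cases, $\varphi^\sharp\ge\lambda_+-o(1)\varphi_0$. By (10), $\varphi_0=\psi_0\le C\bar\psi$. By the definition of $\psi$, $|\psi^\sharp-\varphi^\sharp|\le CL^k\sqrt\kappa$ for $|z|\le L$. This proves (11).

*Step 3: substituting the other coordinates.* The function $\Psi(\omega,Z)$ has degree at most $k$ in the coordinates of $(v,y)$, because $\psi_i$ has degree at most $k-i$. By (11), it is nonnegative and dominates the affine function $\lambda(\omega,Z)$. At the scenario $(v,y)$ we have $Z=\rho$, so this affine function takes the value $g(v,\tilde y)$. Equation (2) yields

$$g(v,\tilde y)\le g(v,y)\,\mathbb E\Psi(\omega,Z).$$

Under $Q$, the variables $\omega$ and $Z$ are independent. We have $\mathbb E\psi_0=1$, and $|\mathbb E\psi_i|\le C$ by Lemma 2. Each moment of $Z$ is bounded by Khintchine's inequality, and $Z$ is asymptotically standard normal by Lindeberg's theorem. Hence $\mathbb E\,\mathrm{He}_i(Z)=o(1)$ for $1\le i\le2r$, and

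$$\mathbb E\Psi(\omega,Z)\le1+C\theta'+o(1).$$

Choosing first $\theta'$ and then $\kappa$ sufficiently small makes the right-hand side at most $1+\theta$. ∎
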